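# LIFELONG GENERALISATION IN STOCHASTIC ENVIRONMENTS THROUGH VALUE-FREE POLICY COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many tasks a lifelong agent must learn in order to solve all others by composition when the dynamics are stochastic. For a fixed number of actions, discount factor and accuracy, we show that the answer is logarithmic in the number of goals, for any state space and any task sequence. This requires no value functions, no model and no optimal skills. A single composition rule, which sees only task descriptions and the actions recommended by its stored policies, comes within $\epsilon$ of whatever algorithm produced those policies. For linear rewards with bounded Euclidean norms, the number of tasks does not depend on the feature dimension. We also prove a lower bound for agents that store exact optimal values, extended values and successor features. It matches our dependence on the number of goals, and shows that the optimal exponent of $1/\epsilon$ is $\max\{2,\ln|\mathcal A|/\ln(1/\gamma)\}$, up to a factor that tends to one as the number of actions grows.

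## 1 INTRODUCTION

An agent in lifelong reinforcement learning (RL) faces a long sequence of tasks and cannot afford to learn each of them (Thrun, 1996; Abel et al., 2018). Composition lets it learn a few skills and combine them to solve the rest (Todorov, 2009; Barreto et al., 2017; Van Niekerk et al., 2019). Nangue Tasse et al. (2022) posed the quantitative question behind this approach: how many tasks must be learned over a lifetime? When tasks are subsets of a goal space $\mathcal G$, their algorithm learns at most $|\mathcal G|$ of the $2^{|\mathcal G|}$ tasks, and $\lceil\log_2|\mathcal G|\rceil$ if they arrive in a favourable order.

Their composed policies are optimal in deterministic environments. Under stochastic dynamics, however, their performance bound is vacuous for tasks with two or more desirable goals, and every goal set can have a different optimal policy (Terrés-Caballero & van Hoof, 2026). Existing guarantees also demand a great deal of each skill, namely a value function that is accurate at every state. An RL algorithm often returns only a policy, which may be suboptimal and may be meaningless at states it never visits.

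In this work, we show that logarithmic generalisation survives both difficulties. We first prove a transfer theorem for *arbitrary* policies in *arbitrary* stochastic environments. We then deduce that $O(\log|\mathcal G|)$ learned tasks suffice for a lifetime of any length, even when tasks are chosen adversarially. Finally, we show that exact value functions would not improve this rate, and could barely improve its dependence on the accuracy. The results are information-theoretic: the constant in front of $\log|\mathcal G|$ is exponential in the effective horizon, and we prove that it has to be.

## 2 BACKGROUND

An environment consists of a measurable state space $\mathcal S$, a finite action space $\mathcal A$ of size $A\ge2$, a transition kernel $p$, a start distribution $\mu$ and a discount factor $\gamma\in(0,1)$. A task has a description $T\in\mathcal T$, which is shown to the agent, and a reward function $r_T(s,a)$. Policies may be randomised and history-dependent. We write

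$$J_T(\pi)=\mathbb E_{\mu,\pi}\Big[\sum_{h\ge0}\gamma^h r_T(s_h,a_h)\Big],$$

and call $\pi$ *$\epsilon$-optimal* for $T$ if $J_T(\pi)\ge\sup_{\pi'}J_T(\pi')-\epsilon$.

Our main example is the family of *goal-based tasks*. There is a finite set $\mathcal G\subseteq\mathcal S$, and $\mathcal T=\{0,1\}^{\mathcal G}$. At a goal $g$, the agent receives $r_{\rm MAX}$ if $T(g)=1$ and $r_{\rm MIN}$ otherwise, and the episode ends. Elsewhere it receives a task-independent reward $r_0(s,a)$.

We scale rewards so that $\sum_h\gamma^h|r_T(s_h,a_h)|\le1$ almost surely, for every task, start state and action sequence. This already holds if $r_0=0$ and the goal rewards lie in $[-1,1]$. In general, it suffices to divide by $\sup|r|/(1-\gamma)$.

### 2.1 Composition through value functions

Logical composition (Nangue Tasse et al., 2020; 2022) stores extended values $\bar Q^*(s,g,a)$. These are the optimal values obtained when every goal other than $g$ pays $r_{\rm MIN}$. It composes them with Boolean operators and acts greedily on $\max_g\bar Q^*(s,g,a)$. Generalised policy improvement (GPI) evaluates each stored policy on the new task through its successor features, and acts greedily on the largest value (Barreto et al., 2017).

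Both methods can fail after one random transition. Arrange $2m$ goals in $m\ge2$ pairs, with rewards in $\{0,1\}$. Action 1 leads to a uniformly random pair, from which the agent picks a goal. Action 2 pays $\frac58\gamma^2$ and ends the episode. For a uniformly random task and large $m$, action 1 is worth about $\frac34\gamma^2$. Logical composition values it at no more than $\gamma^2/m$, whatever the library. By Hoeffding's inequality, a fixed policy values it at $\frac58\gamma^2$ or more with probability at most $e^{-m/32}$, so GPI needs exponentially many policies to choose it.

## 3 LIFELONG TRANSFER THROUGH POLICY COMPOSITION

### 3.1 Composing policies without values

Our agent stores a *library* $(T_1,\pi_1),\dots,(T_{t-1},\pi_{t-1})$ of tasks and the policies learned for them. It uses these policies only by asking them what to do.

**Definition 1.** *A composition rule is a possibly randomised procedure that acts on a new task $T_t$ as follows. At each step of the episode:*

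1. *Each of $\pi_1,\dots,\pi_{t-1}$ recommends an action, drawn independently from its action distribution at the current history.*
2. *The rule chooses an action using only $T_1,\dots,T_t$, the recommendations received so far in the episode, and its own earlier actions in the episode.*

*The resulting composed policy is denoted $\hat\pi_t$.*

The rule sees no states, rewards, values or transition probabilities. Our upper bounds therefore also hold under partial observability.

### 3.2 Reward families

Let $\mathcal R$ be a known set of functions $\mathcal T\to[-1,1]$ that contains $T\mapsto r_T(s,a)$ for every $(s,a)$. The agent need not know which function belongs to which pair. We measure the size of $\mathcal R$ by a standard regret bound.

**Definition 2.** *A predictor maps a list $(T_1,\sigma_1),\dots,(T_{t-1},\sigma_{t-1})$ in $\mathcal T\times[-1,1]$ and a task $T_t$ to a number $\rho_t$. The family $\mathcal R$ has complexity $L\ge1$ if, for every $\eta>0$, some predictor satisfies*

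$$\sum_t\sigma_t\big(r(T_t)-\rho_t\big)\le\frac L\eta+\frac\eta2\sum_t|\sigma_t|$$

*for all finite lists and all $r\in\mathcal R$.*

**Proposition 1.** *(i) Goal-based tasks have complexity $\ln(|\mathcal G|+2)$. (ii) Linear tasks $r_T(s,a)=\langle\phi(s,a),T\rangle$, with $\phi(s,a)$ and $T$ in the unit ball of any Hilbert space, have complexity $1$.*

All proofs are in the appendices.

### 3.3 Transfer between tasks

Our main result says that, on average, the composed policy does almost as well on each task as the policy that is about to be learned for it.

**Theorem 1.** *There is a universal constant $C$ for which the following holds. Let $\mathcal R$ have complexity $L$, let $\epsilon\in(0,1)$ and $\alpha\in(2,3]$, and define*

$$H=\Big\lceil\frac{\ln(4/\epsilon)}{\ln(1/\gamma)}\Big\rceil,\qquad \kappa=\max\Big\{\alpha,\ \frac{\ln\big(C(\alpha-2)^{-4}A\ln A\big)}{\ln(1/\gamma)}\Big\},\qquad N=\Big\lceil CAH^5\Big(\frac4\epsilon\Big)^{\kappa}L\Big\rceil.$$

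*There is a composition rule, depending only on $(\mathcal R,\mathcal A,\gamma,\epsilon,\alpha)$, such that for every environment with rewards in $\mathcal R$, all tasks $T_1,\dots,T_N$ and all policies $\pi_1,\dots,\pi_N$,*

$$\frac1N\sum_{t=1}^N\big(J_{T_t}(\pi_t)-J_{T_t}(\hat\pi_t)\big)\le\epsilon.\tag{1}$$

Nothing is assumed about the policies. Each may be suboptimal, may mislead the rule away from its own trajectories, and may be chosen after $\hat\pi_t$ is known.

The difficulty is that the rule must commit to an action before seeing what the library will recommend afterwards. It cannot tell whether it will know how to continue. Our proof uses minimax duality to replace the adversary by a prior, and studies the Bayes-optimal values of an agent that sees only recommendations. These values change as the library grows. We show that they can nevertheless be tracked with few one-bit corrections, because this property survives both a maximum over actions and a conditional expectation. A sequence that is so easily tracked cannot be strongly correlated with the unpredictable part of the next policy's choices, and that correlation bounds the left side of (1).

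This argument does not give an efficient rule. A larger constant buys an explicit one.

**Proposition 2.** *Fix $A$, $\gamma$ and $\epsilon$. For goal-based tasks, an explicit rule satisfies (1) with some $N=O(\log|\mathcal G|)$ and uses $|\mathcal G|^{O(1)}$ arithmetic operations per step.*

### 3.4 Generalisation over a lifetime

We now turn (1) into bounds on the number of tasks that must be learned.

**Theorem 2.** *Use the rule and the number $N$ from Theorem 1, in any environment with rewards in $\mathcal R$.*

*(i) (Learning on failure.) Suppose the RL algorithm returns $\epsilon_0$-optimal policies, and the agent learns and stores a task exactly when its composed policy is not $(\epsilon_0+\epsilon)$-optimal. Then fewer than $N$ tasks are learned on any infinite, adaptively chosen task sequence.*

*(ii) (Learning at random.) Let $K$ be any multiple of $N$. Fix tasks $T_1,\dots,T_K$ and the policies $\pi_1,\dots,\pi_K$ that an arbitrary RL algorithm would return for them. Suppose the agent cuts its lifetime into $N$ equal blocks, learns one uniformly random task per block, and stores it when the block ends. Then the expected average return of its composed policies is at least $\frac1K\sum_tJ_{T_t}(\pi_t)-\epsilon$.*

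*(iii) (Base tasks.) For any assignment of a policy $\pi_T$ to each task, some library of fewer than $N$ pairs $(T,\pi_T)$ gives a composed return of at least $J_T(\pi_T)-\epsilon$ on every $T\in\mathcal T$.*

Part (i) follows the lifelong protocol of Nangue Tasse et al. (2022), with optimality measured from $\mu$. Like that protocol, it presumes that the agent can recognise when it is near-optimal. Nothing is forgotten, since any past policy can be recovered from a prefix of the library. Part (ii) needs no such test. It says that running an RL algorithm on $O(\log|\mathcal G|)$ tasks is almost as good as running it on all of them, however many there are.

### 3.5 How many tasks are necessary

Value functions might be expected to allow a much smaller library. In the worst case they do not. Call an agent *value-informed* if its knowledge of the unknown dynamics comes from the following data, supplied after each task:

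- the functions $Q^*$ and $\bar Q^*$ on the whole state space;
- the optimal policy that breaks ties towards the lowest action, and its successor features for the goal indicators;
- whether the policy that the agent proposed was $\epsilon$-optimal.

Such an agent may use any computation, but it does not store transitions.

**Theorem 3.** *Let $\epsilon\le\gamma^3/16$, and let $|\mathcal G|$ be sufficiently large in terms of $A,\gamma,\epsilon$. For every value-informed agent, there are a finite goal-based environment, with $r_0=0$ and goal rewards in $\{0,1\}$, and a task sequence on which the expected number of proposed policies that are not $\epsilon$-optimal is at least*

$$\frac{\log_2|\mathcal G|}{10}\,\max\Big\{\frac{\gamma^6}{64\,\epsilon^2},\ \ \frac1{A^4}\Big(\frac1{4\epsilon}\Big)^{\ln A/\ln(1/\gamma)}\Big\}.$$

The worst-case number of tasks to be learned is therefore $\Theta(\log|\mathcal G|)$, with or without value functions. To compare the exponents of $1/\epsilon$, let $\kappa_0=\max\{2,\ln A/\ln(1/\gamma)\}$ be the exponent in Theorem 3. Taking $\alpha=3$ in Theorem 1 gives $\kappa=O(\kappa_0)$ for all $A$ and $\gamma$. For $A\ge3$, taking $\alpha=2+1/\ln A$ gives, uniformly in $\gamma$,

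$$\kappa\le\Big(1+O\Big(\frac{\ln\ln A}{\ln A}\Big)\Big)\kappa_0.$$

## 4 RELATED WORK

The closest work is on the Boolean task algebra (Nangue Tasse et al., 2020; 2022). Terrés-Caballero & van Hoof (2026) show that two extended value functions suffice in deterministic environments. For stochastic ones, they use an example with exponentially many actions to argue that maximising over a small library cannot be optimal. Libraries for GPI can be made optimal by building a convex coverage set (Alegre et al., 2022), but the example in Section 2.1 shows that they may have to be exponentially large. Amani et al. (2022) bound the number of planning calls on adversarial task sequences, assuming linear dynamics and a completeness condition. Letcher et al. (2026) recover a finite stochastic model from the values of $|\mathcal S|$ generic goals. Methods that combine policies directly (Fernández & Veloso, 2006; Peng et al., 2019) train on each new task. We know of no published bound of our kind for libraries of arbitrary policies.

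Matching a possibly suboptimal teacher is the aim of apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2007). Amin et al. (2017) give mistake bounds across tasks with known dynamics, and Joshi et al. (2025) learn from demonstrations in contextual bandits at a cost logarithmic in the size of the reward class. The one-step case of (1) follows from these ideas, and the update in Appendix B is of this type. The multi-step case, with unknown dynamics on an unrestricted state space, is our contribution.

Our proofs borrow trajectory trees (Kearns et al., 1999), minimax duality for regret (Abernethy et al., 2009), experts indexed by mistake times (Ben-David et al., 2009), and chaining for online prediction (Cesa-Bianchi & Lugosi, 1999; Rakhlin et al., 2015). The factor $A\ln A$ parallels closure bounds for the Littlestone dimension (Ghazi et al., 2021). The exponent $\kappa_0$ also arises in open-loop planning, where the resource is simulator calls (Bubeck & Munos, 2010).

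## 5 CONCLUSION

We showed that logarithmically many learned tasks are necessary and sufficient for lifelong generalisation in stochastic environments, and that black-box policies are enough to attain this rate. Our guarantees assume that task descriptions are given and that tasks share a start distribution. For a fixed small action set, we determine the optimal exponent only up to a constant factor. The explicit rule runs in polynomial time of impractically large degree, and finding conditions that permit a practical value-free rule remains open.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proofs for Proposition 1

We use the standard exponential weights bound (Cesa-Bianchi & Lugosi, 2006).

**Lemma 1.** *Let $P$ be a distribution on a finite set of experts with gains $g_t(e)\in[-b_t,b_t]$. Let $\bar g_t$ be the mean gain under weights proportional to $P(e)\exp(\eta\sum_{u<t}g_u(e))$. If all experts in a set $E$ have the same gains $g_t^*$, then*

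$$\sum_t(g_t^*-\bar g_t)\le\frac{\ln(1/P(E))}\eta+\frac\eta2\sum_tb_t^2.$$

*Proof.* The logarithm of the total weight starts at $0$. By Hoeffding's lemma, it grows by at most $\eta\bar g_t+\eta^2b_t^2/2$ in round $t$. It ends at no less than $\ln P(E)+\eta\sum_tg_t^*$. □

If experts make predictions $x_t(e)\in[-1,1]$ and gain $\sigma_tx_t(e)$, we may take $b_t^2=\sigma_t^2\le|\sigma_t|$.

*Proof of Proposition 1.* **(i):** Let $\mathcal R_0$ consist of the constants $\pm1$ and the $|\mathcal G|$ functions $T\mapsto r_T(g,a)$, and let $\mathcal R$ be its convex hull. Apply Lemma 1 with the uniform prior on $\mathcal R_0$ and output the weighted mean prediction. The bound extends to $\mathcal R$ by linearity.

**(ii):** Let $\rho_t=\eta\langle\sum_{u<t}\sigma_uT_u,T_t\rangle$ and $z=\sum_t\sigma_tT_t$. The left side in Definition 2 equals

$$\langle\phi,z\rangle-\frac\eta2\|z\|^2+\frac\eta2\sum_t\sigma_t^2\|T_t\|^2\le\frac1{2\eta}+\frac\eta2\sum_t|\sigma_t|.\qquad\square$$

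### A.2 Proofs for Theorem 1

#### Reduction to a game on trees

A *node* is a word $v$ over $\mathcal A$ of length $|v|<H$. The root is the empty word $\varnothing$. An *instance* consists of:

- tasks $T_1,\dots,T_N$;
- labels $c_1(v),\dots,c_N(v)\in\mathcal A$ at each node;
- a function $r_{v,a}\in\mathcal R$ for each node and action.

We require that, for each $t$, the discounted sum of $|r_{v,a}(T_t)|$ along any downward path from any node is at most $1$.

In round $t$, the *teacher* walks down from the root by following the labels $c_t$. The *player* also walks down from the root. At $v$, the player sees only $v$, the tasks $T_1,\dots,T_t$, and the labels $c_u(v')$ for $u<t$ and prefixes $v'$ of $v$, including $v$ itself. Each collects $\gamma^{|v|}r_{v,a}(T_t)$ on taking $a$ at $v$. The *regret* is the teacher's total over all rounds minus the player's expected total. A strategy for the player is exactly a composition rule for the first $H$ steps of an episode. We let it act arbitrarily afterwards.

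**Lemma 2.** *A strategy with regret at most $\epsilon N/2$ on every instance satisfies (1).*

*Proof.* Given the environment, tasks and policies, build a random instance. Draw $s_\varnothing\sim\mu$, and recursively draw $s_{va}\sim p(\cdot|s_v,a)$ with fresh randomness. Put $r_{v,a}(T)=r_T(s_v,a)$. Draw each $c_t(v)$ independently from $\pi_t$, given the history along the path to $v$. This is almost surely an instance.

In round $t$, the teacher's walk has the law of the first $H$ steps of $\pi_t$, and the player's walk has that of $\hat\pi_t$. Truncation changes each return by at most $\gamma^H\le\epsilon/4$. Averaging the regret bound over instances gives (1). □

**Lemma 3.** *Suppose that for every finitely supported prior on instances, some strategy has expected regret at most $\epsilon N/2$. Then some strategy has regret at most $\epsilon N/2$ on every instance.*

*Proof.* Fix a finite set of instances. Only finitely many views of the player can occur, so the minimax theorem gives a mixture of deterministic strategies that meets the bound on this set. Within a round, the player recalls all its observations and actions, and its view does not depend on its actions in other rounds. Kuhn's theorem (Kuhn, 1953), applied to each round, replaces the mixture by an assignment of an action distribution to each view, with the same expected returns.

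Such assignments form a product of simplices, which is compact. The regret on one instance is a continuous function of finitely many coordinates. The sets of assignments meeting the bound on each instance are therefore closed and have the finite intersection property. Hence they have a common point. □

#### Tracking random sequences

From now on, fix a finitely supported prior. Let $\mathcal F=(\mathcal F_t)_{t\le N}$ be a filtration in which $T_t$ is $\mathcal F_t$-measurable. A *selection* for $\mathcal F$ is a random set $I\subseteq\{1,\dots,N\}$ with $\{t\in I\}\in\mathcal F_t$ for all $t$. Given random weights $\sigma_t\in[-1,1]$, a predictor *run on* $(I,\sigma)$ outputs $\rho_t$ from $T_t$ and the list $((T_u,\sigma_u))_{u\in I,\,u<t}$. The weights need not be adapted to $\mathcal F$. For $\beta\in(0,1]$, write

$$M_\beta=\mathbb E\Big[\sum_{t\in I}|\sigma_t|+\beta|I|\Big].$$

A predictor *tracks* a sequence $X$ along $I$ at accuracy $\delta$ as follows. Its list starts empty. At each $t\in I$, it outputs $\rho_t$ from its list and $T_t$. If $|X_t-\rho_t|>\delta$, then $(T_t,\operatorname{sign}(X_t-\rho_t))$ is appended to the list. We call this a *correction*.

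**Definition 3.** *An $\mathcal F$-adapted sequence $X$ with values in $[-1,1]$ has cost $w$ for $\mathcal F$ if, for every $\delta\in(0,1]$, there is a predictor that tracks $X$ at accuracy $\delta$ along every selection with at most $w\delta^{-\alpha}$ corrections in expectation.*

**Lemma 4.** *There is a universal $C_1\ge1$ with the following property. Let $X^1,\dots,X^A$ have cost $w$ for $\mathcal F$, and let $Y_t=\max_aX_t^a$. For every $\delta>0$ and $\beta\in(0,1]$, there is a predictor that, run on any selection and any weights, satisfies*

$$\mathbb E\sum_{t\in I}\sigma_t(Y_t-\rho_t)\le\delta M_\beta+C_1(\alpha-2)^{-4}A\ln(A/\beta)\,w\,\delta^{1-\alpha}.$$

*Proof.* Let $\delta_i=2^{-i}$, and let $m\ge0$ be least with $3\delta_m\le\delta$. If $m=0$, take $\rho=0$. Otherwise $\delta_m>\delta/6$. For $1\le i\le m$, let $\rho^{a,i}$ be the predictor that tracks $X^a$ at accuracy $\delta_i$.

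*The experts.* A *schedule* is a word in $\{-1,0,1\}^N$. To *replay* $\rho^{a,i}$ with a schedule, start from an empty list. At the $j$th round $t$ of $I$, output its prediction for $T_t$. Then, if the $j$th letter is nonzero, append $T_t$ with that letter. A replay needs only the tasks in $I$.

Given a schedule for each $(a,i)$, let $y_{t,i}$ be the maximum over $a$ of the replayed outputs at level $i$, and put $y_{t,0}=0$. Let $x_{t,i}$ be $(y_{t,i}-y_{t,i-1})/(3\delta_i)$, clipped to $[-1,1]$. It depends only on the schedules at levels $i$ and $i-1$, of which there are at most $2A$. These tuples of schedules are the level-$i$ experts.

*The predictor.* With $l=m-i$, set

$$\eta_i=\frac{2^{-l}}{(l+1)(l+2)},\qquad q_i=\frac{\beta\eta_i^2}{8A}.$$

Under the level-$i$ prior, all letters are independent and equal $-1,0,1$ with probabilities $q_i/2,\ 1-q_i,\ q_i/2$. Let $\bar x_{t,i}$ be the exponentially weighted mean prediction, with rate $\eta_i$ and gains $\sigma_tx_{t,i}$. Output $\rho_t=\sum_{i=1}^m3\delta_i\bar x_{t,i}$.

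*Approximation.* Fix an outcome, and take the schedules that record the actual corrections when each $\rho^{a,i}$ tracks $X^a$ along $I$. Let $D_i$ be the total number of corrections at level $i$, with $D_0=0$. Then $\mathbb ED_i\le Aw\delta_i^{-\alpha}$.

Suppose round $t$ has no correction at any level $j<i$. Then $|y_{t,j}-Y_t|\le\delta_j$ for all $j<i$, so no clipping occurs at those levels. Hence $|Y_t-\sum_j3\delta_jx_{t,j}|$ is at most $\delta_m$ if the round has no correction, and at most $\delta_{i-1}+6\delta_i=8\delta_i$ if its first corrected level is $i$. Therefore

$$\sum_{t\in I}\sigma_t\Big(Y_t-\sum_i3\delta_ix_{t,i}\Big)\le\delta_m\sum_{t\in I}|\sigma_t|+8\sum_i\delta_iD_i.\tag2$$

*Aggregation.* Let $E$ be the set of level-$i$ experts that agree with the actual schedules on their first $|I|$ letters. Since $\ln(1/(1-q_i))\le2q_i$, we have $\ln(1/P(E))\le(D_i+D_{i-1})\ln(2/q_i)+4Aq_i|I|$. Lemma 1 gives

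$$\sum_{t\in I}\sigma_t(x_{t,i}-\bar x_{t,i})\le\frac{(D_i+D_{i-1})\ln(2/q_i)}{\eta_i}+\frac{\eta_i}2\Big(\sum_{t\in I}|\sigma_t|+\beta|I|\Big).\tag3$$

Both (2) and (3) hold for every outcome, which is why $\sigma$ need not be adapted. Multiply (3) by $3\delta_i$, sum over $i$, add (2), and take expectations. Since $\sum_i\delta_i\eta_i\le\delta_m$,

$$\mathbb E\sum_{t\in I}\sigma_t(Y_t-\rho_t)\le\tfrac52\delta_mM_\beta+Aw\sum_i\delta_i^{1-\alpha}\Big(8+\frac{6\ln(2/q_i)}{\eta_i}\Big).$$

The first term is at most $\delta M_\beta$. In the second,

$$\delta_i^{1-\alpha}/\eta_i=\delta_m^{1-\alpha}\,2^{-(\alpha-2)l}(l+1)(l+2),\qquad \ln(2/q_i)=O\big((l+1)\ln(A/\beta)\big).$$

The claim follows from $\delta_m^{1-\alpha}\le36\,\delta^{1-\alpha}$ and $\sum_{l\ge0}(l+1)^32^{-(\alpha-2)l}=O((\alpha-2)^{-4})$. □

#### The Bayes-optimal player

Let $\mathcal F^v_t$ be generated by the player's view at node $v$ in round $t$. Each $\mathcal F^v$ is a filtration, and $\mathcal F^v_t\subseteq\mathcal F^{va}_t$. Put $Y_t(v)=0$ for words of length $H$, and define backwards

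$$Z_t(v,a)=r_{v,a}(T_t)+\gamma Y_t(va),\qquad U_t(v,a)=\mathbb E[Z_t(v,a)\mid\mathcal F^v_t],\qquad Y_t(v)=\max_aU_t(v,a).$$

The Bayes player takes the lowest action maximising $U_t(v,a)$, which is a function of its view. By backward induction and the tower property, $U_t(v,a)$ is the conditional expected return from taking $a$ at $v$ and then following this strategy. In particular $|U_t|\le1$, and the player's expected return in round $t$ is $\mathbb EY_t(\varnothing)$.

Define

$$\Lambda=128\,C_1(\alpha-2)^{-4}A\ln A,\qquad\lambda=\gamma^\alpha\Lambda,\qquad B_h=L\sum_{j=0}^{H-1-h}\lambda^j.$$

**Lemma 5.** *Let $v$ be a node of depth $h$, and let $a\in\mathcal A$.*

*(i) For all $\delta,\beta\in(0,1]$, there is a predictor that, run on any selection for $\mathcal F^v$ and any weights, satisfies*

$$\mathbb E\sum_{t\in I}\sigma_t\big(Z_t(v,a)-\rho_t\big)\le\delta M_\beta+\frac{\ln(A/\beta)}{\ln A}B_h\,\delta^{1-\alpha}.$$

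*(ii) The sequence $U(v,a)$ has cost $32B_h$ for $\mathcal F^v$.*

*Proof.* We use backward induction on $h$.

**(i):** Definition 2 with $\eta=\delta$ gives a predictor for $r_{v,a}(T_t)$ whose contribution is at most $\delta M_\beta/2+L\delta^{1-\alpha}$. This proves the case $h=H-1$.

For $h<H-1$, each $U(va,a')$ has cost $32B_{h+1}$ for $\mathcal F^{va}$, and every selection for $\mathcal F^v$ is one for $\mathcal F^{va}$. Apply Lemma 4 to $Y(va)$ with accuracy $\delta/(2\gamma)$, and add $\gamma$ times its predictor to the reward predictor. Since $2^{\alpha-1}\le4$, this contributes at most

$$\frac\delta2M_\beta+\frac{\ln(A/\beta)}{\ln A}\lambda B_{h+1}\delta^{1-\alpha}.$$

Now use $B_h=L+\lambda B_{h+1}$.

**(ii):** Track $U(v,a)$ at accuracy $\delta$ along any selection, using the predictor from (i) with parameters $\delta/4$ and $\beta=1$. Let $I'$ be the set of corrected rounds, and let $\sigma_t$ be the signs of the corrections. Then $\sigma_t\mathbf 1_{t\in I'}$ is $\mathcal F^v_t$-measurable, so $I'$ is a selection. The predictions at rounds of $I'$ are those of the predictor run on $(I',\sigma)$. Hence

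$$\delta\,\mathbb E|I'|\le\mathbb E\sum_{t\in I'}\sigma_t(U_t-\rho_t)=\mathbb E\sum_{t\in I'}\sigma_t(Z_t-\rho_t)\le\frac\delta2\mathbb E|I'|+16B_h\delta^{1-\alpha},$$

where the equality is the tower property. Rearranging proves (ii). □

*Proof of Theorem 1.* Take $C=128C_1$. By Lemmas 2 and 3, it suffices to show that the Bayes player has expected regret at most $\epsilon N/2$.

Let $e_t(v,a)$ indicate that the teacher reaches $v$ and takes $a$ in round $t$. Telescoping along the teacher's path shows that its return minus $Y_t(\varnothing)$ equals

$$\sum_{v,a}\gamma^{|v|}e_t(v,a)\big(Z_t(v,a)-Y_t(v)\big)\le\sum_{v,a}\gamma^{|v|}e_t(v,a)\big(Z_t(v,a)-U_t(v,a)\big).\tag4$$

Fix $(v,a)$ with $|v|=h$. Let $I$ contain all rounds, and put $\sigma_t=e_t-\mathbb E[e_t\mid\mathcal F^v_t]$. For $u<t$, the indicator $e_u$ is determined by the labels $c_u$ on the prefixes of $v$, so $\sigma_u$ is $\mathcal F^v_t$-measurable. The same then holds for the output $\rho_t$ of any predictor run on $(I,\sigma)$. Consequently,

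$$\mathbb E[e_t(Z_t-U_t)]=\mathbb E[\sigma_tZ_t]=\mathbb E[\sigma_t(Z_t-\rho_t)].$$

Apply Lemma 5(i) with $\beta=A^{-h-1}$ and $\delta=\epsilon\gamma^{-h}/(12H)$. Here $\delta\le1$ because $\gamma^h>\epsilon/4$, and $\ln(A/\beta)/\ln A=h+2\le2H$.

There are $A^{h+1}$ pairs $(v,a)$ at depth $h$, and the teacher uses exactly one per round. Since $\mathbb E|\sigma_t|\le2\mathbb Ee_t$, the quantities $M_\beta$ of these pairs sum to at most $3N$. Summing (4) over rounds therefore bounds the expected regret by

$$\frac{\epsilon N}4+2AH\Big(\frac{12H}\epsilon\Big)^{\alpha-1}\sum_{h<H}(A\gamma^\alpha)^hB_h.$$

We have $A\le\Lambda\le\gamma^{-\kappa}$, $\kappa\ge\alpha$ and $\gamma^{H-1}>\epsilon/4$. Thus

$$(A\gamma^\alpha)^hB_h\le LH\max\{1,\lambda\}^{H-1}\le LH(4/\epsilon)^{\kappa-\alpha}.$$

The second term of the regret bound is then at most $18\,\epsilon AH^5(4/\epsilon)^\kappa L$, which is at most $\epsilon N/4$. □

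### A.3 Proof of Theorem 2

**(i):** Every learned task has $J_T(\pi)-J_T(\hat\pi)>\epsilon$, where $\pi$ is the learned policy and $\hat\pi$ is composed from the tasks learned earlier. If $N$ tasks were learned, they would contradict (1). Adaptivity is harmless, since (1) holds for every sequence.

**(ii):** The library is fixed during each block. Given the earlier blocks, the expected value of $J_{T_t}(\pi_t)-J_{T_t}(\hat\pi_t)$ at the sampled task equals its average over the block. Apply (1) to the $N$ sampled tasks and take expectations.

**(iii):** Start from the empty library. While some $T$ has composed return below $J_T(\pi_T)-\epsilon$, append $(T,\pi_T)$. By (1), this happens fewer than $N$ times. □

### A.4 Proof of Theorem 3

*The environment.* Fix integers $D\ge0$, $d\ge1$ and an odd $k\ge1$. Bits are added modulo 2. The goals are the triples $(\ell,b,x)\in\mathcal A^D\times\{0,1\}\times\{0,1\}^{k+d}$. Any further goals are unreachable.

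For each bit array $y=(y_{\ell ij})$ indexed by $\mathcal A^D\times[k]\times[d]$, the environment contains a copy of the complete $A$-ary tree of depth $D$, with deterministic moves. At leaf $\ell$ of copy $y$, every action draws independent uniform $x\in\{0,1\}^{k+d}$ and $u\in\{0,1\}^k$, sets

$$z=\big(u,\ \operatorname{maj}(u+y_{\ell\cdot1}),\dots,\operatorname{maj}(u+y_{\ell\cdot d})\big),$$

and moves to the state $(\ell,x,x+z)$. There, action 1 leads to the goal $(\ell,0,x)$, and the other actions lead to $(\ell,1,x+z)$.

Only the transitions from the start state $s_0$ are unknown to the agent. For a hidden, uniformly random $y$, action 1 enters the root of copy $y$. The other actions enter the root of the copy indexed by the complement of $y$.

*The tasks.* Present the $n=A^Dkd$ tasks $T_{\ell ij}$ in any fixed order. The desirable goals of $T_{\ell ij}$ are the $(\ell,b,x)$ with $x_i+x_{k+j}=1$.

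Let $\zeta=z_i+z_{k+j}$. If $\zeta=1$, exactly one of the two goals on offer after leaf $\ell$ is desirable. If $\zeta=0$, both or neither are, with equal probability. Writing $u'=u+y_{\ell\cdot j}$, we have $\zeta=y_{\ell ij}+u'_i+\operatorname{maj}(u')$. Hence $\zeta=y_{\ell ij}$ with probability $(1+\theta)/2$, where

$$\theta=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}.$$

The optimal action values at $s_0$ are therefore $\gamma^{D+3}(3\pm\theta)/4$, and action 1 is better exactly when $y_{\ell ij}=1$. Assume that

$$\epsilon<\gamma^{D+3}\theta/4.\tag5$$

Then an $\epsilon$-optimal policy enters the worse copy with probability below $1/2$. Its distribution over first actions thus determines $y_{\ell ij}$.

*The information revealed.* At states other than $s_0$, the supplied functions do not depend on the hidden array. At $s_0$, the values $Q^*$ and the optimal action depend only on $y_{\ell ij}$. The extended values there are $T(g)\gamma^{D+3}2^{-(k+d)}$, whatever $y$ is. Given $z$, the goal reached by the supplied policy is uniform on the goals $(\ell,0,\cdot)$ if $\zeta=0$, and uniform on the desirable goals if $\zeta=1$. Its successor features therefore also depend only on $y_{\ell ij}$.

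*Counting failures.* Fix the random seed that the agent uses to choose its policies. Encode $y$ by a word with one letter per task: "success", "failure with bit 0", or "failure with bit 1". Each prefix of the word determines the agent's information, and hence its next policy. On a success, that policy determines the next bit. The encoding is therefore injective.

Give the letters probabilities $2/3$, $1/6$ and $1/6$. If $F(y)$ counts the failures, injectivity gives $\sum_y(2/3)^n4^{-F(y)}\le1$. By Jensen's inequality,

$$\mathbb EF\ge n\,\frac{\ln(4/3)}{\ln4}\ge\frac n5.$$

Averaging over the seed, some fixed $y$ attains this bound.

*The parameters.* Take $d=\lceil\frac12\log_2|\mathcal G|\rceil$, so that the $A^D2^{k+d+1}$ goals fit when $|\mathcal G|$ is large. There are two ways to satisfy (5).

- Take $D=0$ and the largest odd $k<\gamma^6/(32\epsilon^2)$. Then $k\ge\gamma^6/(64\epsilon^2)$.
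- Take $k=1$, so that $\theta=1$, and the largest $D$ with $\gamma^{D+3}>4\epsilon$. Then $A^{D+4}\ge(4\epsilon)^{-\ln A/\ln(1/\gamma)}$.

Substituting these into $n/5$ proves the theorem. □

## B AN EXPLICIT COMPOSITION RULE

We prove Proposition 2 by giving a strategy for the tree game. The player never sees rewards, so its regret is linear in them. It therefore suffices to bound the regret when every $r_{v,a}$ lies in the finite set $\mathcal R_0$ of Appendix A.1, with the condition on path sums dropped. Returns then lie in $[-H,H]$.

Put $n_H=1$. For $h=H-1,\dots,0$, define

$$k_h=A^{H+1}\big(\ln|\mathcal R_0|+n_{h+1}\ln(A+1)\big),$$

and let $n_h$ be the least power of two that is at least $32A^{2H}H^2k_h/\epsilon^2$. Set $\eta_h=H^{-1}\sqrt{k_h/(2n_h)}$ and $N=n_0$. For each depth $h$, cut the $N$ rounds into $n_h$ equal blocks. Independently draw a uniform round $\tau_{h,j}$ from each block $j$.

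A *code* at depth $h$ is a word in $(\mathcal A\cup\{\bot\})^{n_h}$. The *true code* of a node $v$ has $j$th letter $c_{\tau_{h,j}}(v)$ if the teacher reaches $v$ in round $\tau_{h,j}$, and $\bot$ otherwise. The player at $v$ can read the letters of all completed blocks from its view.

A *model* at depth $h$ describes the subtree rooted at a node of that depth. It assigns a function in $\mathcal R_0$ to every node-action pair, and a code to every proper descendant. There are at most $e^{k_h}$ models. For a model $f$, let $Q^f_t(a)$ be the discounted return on $T_t$ from taking $a$ and then following Algorithm 1 with the codes of $f$. This is well defined by backward induction on depth.

> **Algorithm 1:** Action at depth $h$ in round $t$, given a code $w$
>
> 1. Set $W(f)\leftarrow1$ for every depth-$h$ model $f$.
> 2. For each block $j$ completed before round $t$ with $w_j\neq\bot$, in order:
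>    - set $\tau\leftarrow\tau_{h,j}$ and $\hat a\leftarrow\arg\max_a\sum_fW(f)Q^f_\tau(a)$;
>    - for every $f$, set $W(f)\leftarrow W(f)\exp\big(\eta_h[Q^f_\tau(w_j)-Q^f_\tau(\hat a)]\big)$.
> 3. Return $\arg\max_a\sum_fW(f)Q^f_t(a)$.

Ties go to the lowest action. The player's action $\hat a_t(v)$ is the output of Algorithm 1 on the true code of $v$.

*Proof of Proposition 2.* For a node $v$ of depth $h$, let $f^*$ be the model containing the true rewards and the true codes below $v$. Define

$$g_t(v)=\mathbf 1_{\text{the teacher reaches }v\text{ in round }t}\,\big[Q_t^{f^*}(c_t(v))-Q_t^{f^*}(\hat a_t(v))\big].$$

Since $Q^{f^*}_t$ is the player's actual continuation value, telescoping along the teacher's path shows that the regret is $\mathbb E\sum_v\gamma^{|v|}\sum_tg_t(v)$. This is the performance difference identity (Kakade & Langford, 2002).

In each update, the weighted mean gain of the models is at most zero, because $\hat a$ is greedy. Lemma 1 with $b_t=2H$ gives

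$$\sum_jg_{\tau_{h,j}}(v)\le2H\sqrt{2k_hn_h}.$$

For $t$ in block $j$, the value $g_t(v)$ depends only on draws from earlier blocks and greater depths. It is therefore independent of $\tau_{h,j}$, and

$$\mathbb E\sum_tg_t(v)=\frac N{n_h}\,\mathbb E\sum_jg_{\tau_{h,j}}(v)\le\frac{\epsilon N}{2A^H}.$$

There are at most $A^H$ nodes, so the regret is at most $\epsilon N/2$. Expected regret is additive over rounds, so the draws may be made afresh in each episode. Lemma 2 now gives (1).

For fixed $A,\gamma,\epsilon$, every $k_h$ and $n_h$ is $O(\log|\mathcal G|)$. Each call to Algorithm 1 makes $O(e^{k_h}NAH)$ arithmetic operations and recursive calls, and the recursion has depth at most $H$. The total is $|\mathcal G|^{O(1)}$. □
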